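# Temporal Action-Graph Games: A Fast Transform for High-Precision Expected Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Leyton-Brown and Pfeffer showed that expected utility in a temporal action-graph game (TAGG) can be computed in polynomial time when the interfaces between time steps have bounded size and the chance variables of each step have bounded treewidth. With $r$ tracked action counts and $m$ simultaneous decisions, their algorithm spends on the order of $m^{r+1}$ operations on each interface state. We give a deterministic algorithm, with additive error $\varepsilon$, that replaces this factor by a polylogarithmic one for fixed $r$. If the non-count part of the interface and the chance variables also have bounded domains, each payoff term takes time $(S+N)\,\mathrm{polylog}(S/\varepsilon)$. Here $S$ is the input size and $N$ counts the reachable count vectors, weighted by the number of chance variables in their step. The strategies may be arbitrary. At full precision we recover the original theorem, though with no speedup. For tollbooth games with a fixed number of lanes the time is nearly linear in the input, and we prove that this is optimal up to polylogarithmic factors at a small inverse-polynomial error.

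## 1 Introduction

Dynamic games with many players are too large to write down as trees, so computing with them requires a compact representation. Multi-agent influence diagrams [8] capture independence between variables. Action-graph games (AGGs) [6] capture anonymity and context-specific independence in simultaneous-move games. Jiang, Leyton-Brown and Pfeffer [7] combined these features in temporal action-graph games (TAGGs), in which players interact through running counts of the actions chosen so far.

Their main result [7, Theorem 15] is that expected utility can be computed in polynomial time if two quantities are bounded. One is the number of variables in the *interface* between consecutive time steps. The other is the treewidth of the chance variables within a step. The polynomial, however, can be nearly the square of the input size, as their running example shows.

**Example 1 (tollbooth [7]):** A toll plaza has $k$ lanes, and cars reach it in $T$ waves of $m$. Each driver sees how many earlier cars are in every lane, and the drivers of a wave choose together. A driver's payoff is a decreasing function of the count of her lane after her wave.

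For fixed $k$ and $T\ge3$, there are $\Theta(m^{k-1})$ count vectors, and a strategy profile has $\Theta(m^k)$ entries. The algorithm of [7] computes the distribution of the next count vector separately for each current one. This takes on the order of $m^{2k-1}$ operations.

Other work addresses related problems. Rosenkrantz et al. [11] give polynomial-time inference for networks with symmetric tables whose unmoralized graph has bounded treewidth. A single distribution of counts, called a Poisson multinomial distribution, can be computed with fast Fourier transforms [10; 13]. Diakonikolas, Kane and Stewart [4] and Daskalakis et al. [3] showed that its Fourier transform is approximately sparse. These Fourier methods treat one distribution at a time, so in Example 1 they still pay a power of $m$, growing with $k$, for each state. Simulating the game avoids that cost, but it is randomized and uses on the order of $1/\varepsilon^2$ plays.

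The closest precedent for handling all states together is due to Spence et al. [12]. They multiply approximately by a Wright–Fisher transition matrix in linear time. Its rows are binomial, which in our terms means one count and identically behaving players.

In this paper we handle any fixed number of counts, with every player using her own arbitrary function of what she observes. Theorem 8 gives a running time for every TAGG and has the following consequences.

- Suppose that the number of tracked counts, the number of joint values of the other interface variables, and the domain sizes and treewidth of the chance variables are bounded. Then each payoff term can be computed to additive error $\varepsilon$ in time $(S+N)\,\mathrm{polylog}(S/\varepsilon)$. Here $S$ is the input size and $N$ is the weighted number of reachable count vectors (Definition 2). In Example 1 the exponent drops from $2k-1$ to $k$.
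- Under the hypotheses of [7, Theorem 15] alone, the time is polynomial in $S$ and $\log(1/\varepsilon)$. This implies that theorem.

We also obtain fast payoff queries for AGGs of bounded in-degree (Section 4). Finally, we show unconditionally that the exponent $k$ is optimal for three waves and error $m^{-2k-2}$ (Section 5).

Our method follows the plan of the fast Gauss transform [5]: expand each source in a short series, add the series box by box, and evaluate each box once. The short series are the Fourier expansions of [3; 4]. Those are adapted to the individual distribution, so expansions of different distributions cannot simply be added. Our contribution is a fixed family of boxes, with polylogarithmic overlap, that serves all count distributions, together with a way to charge the boxes to reachable states. The construction builds on the observation in [3] that the covariance matrix of the counts is a graph Laplacian. It also uses Vaidya's idea of approximating a Laplacian by a maximum spanning tree (see [1]).

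## 2 Representation

### 2.1 TAGGs and Strategies

We recall the model of [7]. A TAGG has a duration $T$, a set of actions $\mathcal A$, decisions, chance variables and utility functions.

**Decisions.** A decision $D$ has an owner, a time $t(D)\ge1$, an action set $\mathrm{Dom}[D]\subseteq\mathcal A$, and a set of payoff times, none earlier than $t(D)$. It observes specified earlier decisions, earlier chance variables, and counts at time $t(D)-1$.

**Counts.** The count $A^\tau$ is the number of decisions up to time $\tau$ that chose $A$. In particular $A^0=0$.

**Chance variables.** A chance variable of time $\tau\ge0$ is drawn from a conditional probability table once the counts at $\tau$ are known. Its parents are counts at $\tau$ and chance variables of time at most $\tau$. The parent relation is acyclic.

**Utilities.** For each action $A$ and time $\tau\ge1$ there is a table $U_A^\tau$ indexed by some counts at $\tau$ and some chance variables of time at most $\tau$. We scale utilities to lie in $[-1,1]$.

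A behavior strategy profile $\sigma$ has a table for each decision, giving a distribution on its actions for each observation. Different decisions randomize independently.

All tables are explicit and rational. Rows for count vectors that no play can produce may be omitted. Let $S\ge2$ be the length in bits of the game and $\sigma$ together. Let $n$ be the number of decisions, increased to $2$ if necessary. Logarithms are in base two.

### 2.2 Expected Utility

A player's utility is the sum of the *payoff terms*
$$u=\mathbf 1[D=A]\;U_A^t$$
over her decisions $D$, the actions $A\in\mathrm{Dom}[D]$, and the payoff times $t$ of $D$ [7, Section 3.3]. We fix one such term and compute $E[u]$.

Regard play as a Bayesian network. The parents of a count at time $\tau$ are the same count at time $\tau-1$ and the decisions at $\tau$ that can increase it. Add $u$ as a variable of time $t+1$ whose parents are $D$ and the arguments of $U_A^t$. Discard everything except $u$ and its ancestors. A decision or chance variable with a one-element domain is a constant, so we may assume it is a parent of nothing but counts.

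**Definition 2:** For $0\le\tau\le t$, let $R_\tau$ be the set of actions whose count at time $\tau$ remains, and let $C^\tau$ be the vector of these counts. Let $L^\tau$ list the remaining decisions and chance variables of time at most $\tau$ that have a child of time greater than $\tau$. The *interface* at $\tau$ is $(L^\tau,C^\tau)$, and a value of $L^\tau$ is a *label*. We use the following parameters.

1. $r=\max(1,|R_0|)$. Note that $R_0\supseteq R_1\supseteq\dots\supseteq R_t$.
2. $Q$ is the largest number of labels at any time. Thus $L^\tau$ has at most $\log Q$ members.
3. $x_\tau$ is the number of remaining chance variables of time $\tau$. The number $w\ge1$ bounds the treewidth of their moral graph for every $\tau$, and $q\ge2$ bounds their domain sizes.
4. $N_\tau$ is the number of values of $C^\tau$ that have positive probability, and $N=\sum_{\tau=0}^t(1+x_\tau)N_\tau$.

For $\tau<t$, the set $\mathbf V^\tau$ of effective variables in [7] contains the variables of our interface, or copies of them. We count the constants $A^0$, $A\in R_0$, among the variables of $\mathbf V^0$.

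Given $\varepsilon\in(0,1)$, put
$$\beta=\big\lceil 10\,(r\log S+\log(Q/\varepsilon))\big\rceil,\qquad \delta=2^{-\beta}. \tag{1}$$
Since $r,n\le S$, we have $\beta\ge r\log(4rn)$. Hence $(r\beta n)^{O(r)}=2^{O(\beta)}$.

An *operation* is a table lookup or an arithmetic or logical step on $O(\beta)$-bit numbers. It takes time polynomial in $\beta$. We write $\Lambda$ for any bound of the form
$$\Lambda=\beta^{\,r}\,\big(r\log(n\beta)\big)^{O(r)},$$
with an absolute constant in the exponent. For fixed $r$ this is $\mathrm{polylog}(SQ/\varepsilon)$.

## 3 Computing Expected Utility

A *crowd* is a list of at most $n$ independent choices from $\{0,1,\dots,r\}$, where choice $j$ has distribution $p_j$. Its *count vector* $Y\in\mathbb Z^r$ records how many choices equal $1,\dots,r$. The value $0$ stands for all untracked actions.

The expensive part of a time step is computing a mixture of shifted count vectors, with a different crowd for each current state. Sections 3.1 and 3.2 solve this problem, and Section 3.3 applies the solution to TAGGs. We write $\mathbf e(x)=e^{2\pi ix}$.

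### 3.1 Exploiting anonymity

Given a crowd, weight the complete graph on $\{0,\dots,r\}$ by
$$\gamma_{ab}=\sum_j p_j(a)\,p_j(b).$$

Let $F$ be a spanning tree rooted at $0$. For $a\ge1$, let $B_a$ consist of $a$ and its descendants, and let $\gamma_a$ be the weight of the edge from $a$ to its parent. Define
$$(M_Fy)_a=\sum_{b\in B_a}y_b .$$
The linear map $M_F$ is a bijection of $\mathbb Z^r$, because $y_a$ is recovered from $(M_Fy)_a$ by subtracting the coordinates of the children of $a$.

For the right tree, the same $r$ numbers control both the spread of $M_FY$ and the decay of its Fourier transform.

**Lemma 3:** *Let $F$ be a maximum-weight spanning tree for a crowd with count vector $Y$. Then:*

*(a) $\mathrm{Var}\,(M_FY)_a\le r^2\gamma_a$ for each $a$;*

*(b) $|E\,\mathbf e(\xi\cdot M_FY)|\le\exp\big(-8\sum_a\gamma_a\xi_a^2\big)$ for all $\xi\in[-\frac12,\frac12]^r$;*

*(c) $\Pr[Y=y]\le\prod_a 1/\max(1,\sqrt{\gamma_a})$ for all $y$.*

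**Proof.** (a) The coordinate $(M_FY)_a$ counts the choices that fall in $B_a$. Its variance is
$$\sum_jp_j(B_a)\big(1-p_j(B_a)\big)=\sum_{b\in B_a,\ b'\notin B_a}\gamma_{bb'}.$$
There are at most $r^2$ terms. Each is at most $\gamma_a$, since otherwise exchanging that edge for the edge above $a$ would give a heavier tree.

(b) Put $\theta_b=\sum_{a:\,b\in B_a}\xi_a$. A choice equal to $b$ adds $\theta_b$ to $\xi\cdot M_FY$. The values of $\theta$ at $a$ and at its parent differ by $\xi_a$. For each $j$,
$$\Big|\sum_bp_j(b)\,\mathbf e(\theta_b)\Big|^2=1-4\sum_{b<b'}p_j(b)p_j(b')\sin^2\pi(\theta_b-\theta_{b'}).$$
Apply $1-x\le e^{-x}$, take square roots, multiply over $j$, and keep only the edges of $F$. This gives the bound $\exp(-2\sum_a\gamma_a\sin^2\pi\xi_a)$. Finally, $|\sin\pi\xi_a|\ge2|\xi_a|$.

(c) By Fourier inversion, $\Pr[Y=y]$ is at most the integral of the bound in (b) over the cube. The integral factors, and its $a$-th factor is at most $\min\big(1,\sqrt{\pi/(8\gamma_a)}\big)$. ∎

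We now define a family of boxes that depends only on $r$, $n$ and $\beta$.

**Definition 4:** A *shape* is a pair $(F,s)$, where $F$ is a spanning tree on $\{0,\dots,r\}$ and $s_1,\dots,s_r$ are powers of two in $[2r\beta,\,4r\beta\sqrt n)$. Its *frequencies* are the $h\in\mathbb Z^r$ with $-2s_a<h_a\le2s_a$ and $|h_a|\le8r\beta$ for all $a$. For $h\in\mathbb Z^r$ put
$$\chi_h(y)=\mathbf e\Big(\sum_a\frac{h_a\,(M_Fy)_a}{4s_a}\Big).$$
A *window* is a shape together with a vector $g\in\mathbb Z^r$. Its set of points is
$$W=\{y\in\mathbb Z^r:\ (g_a-1)s_a\le(M_Fy)_a<(g_a+3)s_a\ \text{ for all }a\}.$$

A window has $|W|=\prod_a4s_a$ points and at most $(17r\beta)^r$ frequencies. There are $(r+1)^{r-1}$ trees and at most $\log(4n)$ values for each $s_a$. Every point lies in exactly $4^r$ windows of each shape. So every point lies in at most
$$\Gamma=(r+1)^{r-1}\big(4\log(4n)\big)^r$$
windows.

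To a crowd with count vector $Y$ and an offset $c\in\mathbb Z^r$ we assign a window as follows:

- $F$ is a maximum-weight spanning tree for the crowd;
- $s_a$ is the least power of two that is at least $2r\sqrt{\beta\max(\beta,\gamma_a)}$;
- $g_a=\lfloor E(M_F(c+Y))_a/s_a\rfloor$.

These choices satisfy
$$2r\beta\le s_a<4r\sqrt{\beta\max(\beta,\gamma_a)}\le4r\beta\max(1,\sqrt{\gamma_a}). \tag{2}$$
Since $\gamma_a\le n$, the pair $(F,s)$ is a shape.

**Lemma 5:** *Let $f$ be the distribution of $c+Y$ and let $W$ be its window. Define*
$$f^W(y)=\frac{\mathbf 1[y\in W]}{|W|}\sum_h\chi_h(c)\,E[\chi_h(Y)]\;\overline{\chi_h(y)},$$
*where $h$ ranges over the frequencies of $W$. Then:*

*(a) $|f(y)-f^W(y)|\le(2r+1)\delta$ for all $y\in\mathbb Z^r$;*

*(b) $|W|\le2(16r\beta)^r\,|W\cap\mathrm{supp}\,f|$.*

**Proof.** Let $Z=M_F(c+Y)$. Each $Z_a$ is a constant plus a sum of independent indicators. By Lemma 3(a), its variance satisfies $v\le r^2\gamma_a\le s_a^2/(4\beta)$. Also $s_a\ge2\beta$. Bernstein's inequality gives
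$$\Pr\big[|Z_a-EZ_a|\ge s_a\big]\le2\exp\Big(-\frac{s_a^2}{2v+2s_a/3}\Big)\le2e^{-\beta}\le2\delta .$$
If $|Z_a-EZ_a|<s_a$ for all $a$, then $c+Y\in W$. Therefore
$$\Pr[c+Y\notin W]\le2r\delta\le\tfrac12. \tag{3}$$
This proves (a) for $y\notin W$.

Now let $y\in W$, and extend the sum defining $f^W(y)$ to all $h$ with $-2s_a<h_a\le2s_a$. By discrete Fourier inversion, the result is the probability that $Z_a\equiv(M_Fy)_a\pmod{4s_a}$ for all $a$. The window contains one point of each residue class. By (3), this probability is within $2r\delta$ of $f(y)$.

Each added term has $|h_a|>8r\beta$ for some $a$. Then $s_a>4r\beta$, so (2) forces $\gamma_a>\beta$ and $s_a<4r\sqrt{\beta\gamma_a}$. Consequently
$$8\gamma_a\Big(\frac{h_a}{4s_a}\Big)^2>\frac{8\gamma_a\cdot64r^2\beta^2}{256r^2\beta\gamma_a}=2\beta .$$
By Lemma 3(b), the term contributes at most $\delta/|W|$ in modulus. At most $|W|$ terms were added, which proves (a).

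For (b), inequality (3) and Lemma 3(c) show that $W$ contains at least $\frac12\prod_a\max(1,\sqrt{\gamma_a})$ points of the support. By (2), $|W|\le(16r\beta)^r\prod_a\max(1,\sqrt{\gamma_a})$. ∎

### 3.2 Sharing work between states

**Definition 6:** The *sketch* of a crowd consists of the weights $\gamma_{ab}$, the mean $EY$, and the numbers $E[\chi_h(Y)]$ for every shape and each of its frequencies.

A sketch has at most $\Lambda$ entries, and the sketch of a single choice takes $\Lambda$ operations to compute. When two independent crowds are joined, weights and means add and the other entries multiply. So two sketches can be *merged* in $\Lambda$ operations. A sketch and an offset determine the window and the coefficients of Lemma 5, again in $\Lambda$ operations.

**Precision.** We use only crowds whose probabilities are multiples of $\delta$. Weights, means and windows are then computed exactly. All values $\chi_h(y)$ are powers of one root of unity, which we compute once to $O(\beta)$ bits. The remaining calculations with sketches are products of at most $n+O(1)$ numbers of modulus at most one, sums of $2^{O(\beta)}$ terms, and radix-two Fourier transforms of size $2^{O(\beta)}$. Together these magnify rounding errors by at most $2^{O(\beta)}$. A working precision of $O(\beta)$ bits therefore keeps the rounding error of each output below $\delta$.

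**Lemma 7:** *Suppose we are given the sketches of $K\le2^\beta$ crowds with count vectors $Y_i$, offsets $c_i\in\{0,\dots,n\}^r$, and positive $O(\beta)$-bit weights $\alpha_i$ with sum at most one. Let*
$$f(y)=\sum_i\alpha_i\Pr[c_i+Y_i=y].$$
*In $\Lambda\,(K+|\mathrm{supp}\,f|)$ operations we can list the nonzero values of a function $\tilde f$ such that*
$$\max(0,\,f-8r\delta)\le\tilde f\le f .$$
*The support of $f$ need not be known in advance.*

**Proof.** The algorithm has three steps.

1. For each $i$, find the window $W_i$ of $c_i+Y_i$. For each of its frequencies $h$, add $\alpha_i\chi_h(c_i)E[\chi_h(Y_i)]$ to a coefficient $b(W_i,h)$, initially zero.
2. For each distinct window $W$ used in step 1, evaluate $|W|^{-1}\sum_hb(W,h)\overline{\chi_h(y)}$ at all $y\in W$ by one fast Fourier transform. Add the real parts to a table $f^*(y)$.
3. Return $\tilde f=\max(0,\,f^*-4r\delta)$.

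By Lemma 5(a), linearity and the rounding bound, $|f^*-f|\le(2r+2)\delta\le4r\delta$ everywhere. This gives the inequalities for $\tilde f$.

We keep windows and points in balanced search trees. There are $(r\beta n)^{O(r)}$ possible keys, so an access costs $O(r\log(r\beta n))$ operations. Step 1 thus costs $\Lambda K$.

Every window used is the window of a distribution whose support lies in $\mathrm{supp}\,f$. Lemma 5(b) and the overlap bound give
$$\sum_{W\text{ used}}|W|\ \le\ 2(16r\beta)^r\sum_{W\text{ used}}|W\cap\mathrm{supp}\,f|\ \le\ 2(16r\beta)^r\,\Gamma\,|\mathrm{supp}\,f| .$$
A transform costs $O(|W|\log|W|)$ operations, and $\log|W|=O(r\log(r\beta n))$. Steps 2 and 3 therefore cost $\Lambda\,|\mathrm{supp}\,f|$. ∎

The one-sided error matters when the lemma is applied repeatedly. It ensures that no unreachable state is passed on to the next time step.

### 3.3 Exploiting temporal structure

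As in [7], we move forward in time and maintain the distribution $P_\tau$ of the interface.

We first round the input. In every probability row, round the entries down to multiples of $\delta$ and give the remainder to an entry that was nonzero. Round utilities toward zero to multiples of $\delta$. This does not increase any $N_\tau$. Each row moves by at most $S\delta$ in total variation, and there are at most $S$ decisions and chance variables. So $E[u]$ changes by at most $2S^2\delta+\delta\le\varepsilon/4$. From now on, probabilities refer to the rounded input.

Call a decision of time $\tau$ *remembered* if it belongs to $L^\tau$, and *anonymous* otherwise. An anonymous decision has only counts as children. Fix a state $(\ell,c)$ at time $\tau-1$. It determines every observation made at time $\tau$, and given the state the decisions at $\tau$ are independent. The anonymous ones form a crowd with count vector $Y_{\ell,c}$ over $R_\tau$. If $|R_\tau|<r$, we pad with zero coordinates.

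Write $\ell\sim\ell'$ if a label $\ell$ at time $\tau-1$ and a label $\ell'$ at time $\tau$ agree on their common variables. All other variables of $L^\tau$ have time $\tau$. Define:

- $\pi(\ell,\ell',c)$, the probability that the remembered decisions of time $\tau$ take their values in $\ell'$, given the state $(\ell,c)$;
- $d(\ell')$, the contribution of those decisions to the counts in $R_\tau$;
- $\rho(\ell,\ell',c')$, the probability that the chance variables of time $\tau$ in $L^\tau$ take their values in $\ell'$, given $\ell$ and $C^\tau=c'$.

Chance variables have no decisions as parents, so
$$P_\tau(\ell',c')=\sum_{\ell\sim\ell'}\rho(\ell,\ell',c')\sum_cP_{\tau-1}(\ell,c)\,\pi(\ell,\ell',c)\,\Pr\big[c|_{R_\tau}+d(\ell')+Y_{\ell,c}=c'\big]. \tag{4}$$
For each pair of labels, the inner sum is a mixture of the kind treated in Lemma 7.

A value of $\rho$ is a probability of evidence in the network of chance variables of time $\tau$. A tree decomposition of width at most $2w+1$ can be found in time $2^{O(w)}x_\tau$ [9]. Variable elimination then takes $(1+x_\tau)q^{O(w)}$ operations. It adds and multiplies nonnegative numbers, and each term passes through $O(x_\tau q)$ roundings. With $O(\beta)$-bit floating-point numbers, rounded down, it returns a lower estimate within $\delta$ of $\rho$.

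The algorithm is as follows. The products in steps 3(b) and 3(c) are rounded down to multiples of $\delta^2$, with error at most $\delta$.

1. At each time, group the anonymous decisions by their observation sets. For each group, and each observation listed in all of its tables, compute the sketch of the group's choices.
2. Compute a lower estimate $\tilde P_0$ of $P_0$ by variable elimination, once for each label.
3. For $\tau=1,\dots,t$:
   - (a) For each $(\ell,c)$ with $\tilde P_{\tau-1}(\ell,c)>0$, merge one stored sketch from each group to obtain the sketch of $Y_{\ell,c}$.
   - (b) For each pair $\ell\sim\ell'$, apply Lemma 7 to the inner sum of (4). Use the weights $\tilde P_{\tau-1}(\ell,c)\,\pi(\ell,\ell',c)$, omitting those that round to zero.
   - (c) Multiply each nonzero output, at $c'$ say, by the lower estimate of $\rho(\ell,\ell',c')$. Add the product to $\tilde P_\tau(\ell',c')$.
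4. Return $\sum_{\ell,c}\tilde P_t(\ell,c)\,u(\ell,c)$.

Step 4 makes sense because the interface at time $t$ contains all parents of $u$.

**Theorem 8:** *For any TAGG with utilities in $[-1,1]$, any behavior strategy profile, any payoff term $u$ and any $\varepsilon\in(0,1)$, this deterministic algorithm computes $E[u]$ to within $\varepsilon$. With the parameters of Definition 2 and $\beta$ as in (1), it uses at most*
$$\beta^{\,r}\big(r\log(n\beta)\big)^{O(r)}\,\big(S+q^{O(w)}Q^2N\big)$$
*operations on $O(\beta)$-bit numbers.*

**Proof.** *Accuracy.* Let $\Phi_\tau$ be the linear map that takes $P_{\tau-1}$ to $P_\tau$ in (4). It preserves nonnegativity and total mass. Every approximation in step 3 is nonnegative and from below. By induction,
$$0\le\tilde P_\tau\le\Phi_\tau\tilde P_{\tau-1}\le P_\tau .$$

There are at most $H=(n+1)^r$ count vectors. For one pair of labels, the mass lost is at most:

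- $H\delta$ from rounding the weights;
- $8rH\delta$ from Lemma 7;
- $2H\delta$ from step 3(c).

So each time step loses mass at most $11rHQ^2\delta$, and step 2 loses no more. We have $r\le S$, $t+1\le S$ and $H\le S^{2r}$. By (1),
$$\|P_t-\tilde P_t\|_1\le11\,S^{2r+2}Q^2\delta\le\varepsilon/4 .$$
Since $|u|\le1$, this and the rounding of the input leave a total error below $\varepsilon$.

*Cost.* Finding the ancestors, interfaces and groups, and rounding the input, take at most $\Lambda S$ operations. Step 1 builds one single-choice sketch and performs at most one merge per row of $\sigma$. It also costs $\Lambda S$.

An observation set at time $\tau$ is a subset of the interface at time $\tau-1$, which has at most $r+\log Q$ variables. So there are at most $2^rQ$ groups. Because $\tilde P_{\tau-1}\le P_{\tau-1}$, step 3(a) visits at most $QN_{\tau-1}$ states. It costs $\Lambda Q^2N_{\tau-1}$.

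Each of the at most $Q^2$ mixtures in step 3(b) has at most $N_{\tau-1}\le H\le2^\beta$ components. Each component starts from a reachable state and has $\pi>0$. The support of the mixture therefore consists of reachable values of $C^\tau$. By Lemma 7, the step costs $\Lambda Q^2(N_{\tau-1}+N_\tau)$.

Step 3(c) runs variable elimination at most $Q^2N_\tau$ times, and step 2 runs it at most $Q$ times. Summing over $\tau$ gives the bound. ∎

**Corollary 9:**

*(a) If $r$, $Q$, $q$ and $w$ are bounded, each payoff term can be evaluated to within $\varepsilon$ in time $(S+N)\,\mathrm{polylog}(S/\varepsilon)$.*

*(b) ([7, Theorem 15].) If $|\mathbf V^\tau|$ and the treewidth of the chance variables of time $\tau$ are bounded for all $\tau$, a player's expected utility can be computed exactly in polynomial time.*

**Proof.** Part (a) is immediate.

In (b), $r$ and $w$ are bounded. For $\tau<t$ the list $L^\tau$ has bounded length. The list $L^t$ contains only $D$ and chance arguments of $U_A^t$, and the joint values of those arguments are no more numerous than the entries of that table. So $Q$ is polynomial in $S$. So are $q$ and $N\le2S(n+1)^r$.

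Let $\Delta\le2^S$ be the product of all denominators in the original input. The expectation $E[u]$ is a sum of products that use each table entry at most once, so $\Delta E[u]$ is an integer. Taking $\varepsilon=2^{-S-2}$ determines this integer, and $\beta$ is then polynomial in $S$. A player has polynomially many payoff terms. ∎

**Corollary 10:** *In tollbooth games with a fixed number of lanes, and any numbers of waves and cars, a driver's expected utility can be computed to within $\varepsilon$ in time $S\,\mathrm{polylog}(S/\varepsilon)$.*

**Proof.** A driver in wave $t$ has $k$ payoff terms, and we evaluate each to within $\varepsilon/k$. For each term, $r\le k$, $Q\le k$, and there are no chance variables. For $\tau<t$, the number $N_\tau$ is at most the number of rows in the table of one driver in wave $\tau+1$. Only one lane is tracked at time $t$, so $N_t\le n+1$. Hence $N=O(S)$. ∎

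The grouping in step 1 helps when players observe only part of the interface. Consider the ice cream game of [7, Example 7], in which each vendor observes at most three locations. Take a fixed number $k$ of locations, a fixed number of days, and $m$ vendors per day. The input has $O(m^4)$ entries and $N=O(m^{k-1})$. For entries of polylogarithmic length, our running time is $(m^4+m^{k-1})\,\mathrm{polylog}(m/\varepsilon)$. The bound for the algorithm of [7] is again $O(m^{2k-1})$.

## 4 Computing Best Responses

Iterative methods for finding equilibria evaluate many profiles of one game. For simultaneous-move games, transposing Lemma 7 lets us process the utility tables only once.

In an AGG, each of $n$ players picks an action. A player who picks $A$ receives $U_A(y)$, where $y$ is the vector of counts on the neighbors of $A$. With $r$ neighbors, the dynamic program of [6] uses up to order $n^{r+1}$ operations for one expected payoff. In this section $S$ is the size of the game alone, and $\beta$ is given by (1) with $Q=1$.

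**Theorem 11:** *Consider an AGG with utilities in $[-1,1]$ in which every action has at most $r$ neighbors, where $1\le r\le|\mathcal A|$. After $\Lambda S$ operations of preprocessing, the following query can be answered in $\Lambda\,n|\mathcal A|$ operations. Given a mixed profile whose probabilities are multiples of $\delta$, return to within $\varepsilon$ the expected payoff of every action of every player against the others' strategies.*

**Proof.** Fix an action $A$ and extend $U_A$ by zero outside its table. For every window $W$ that meets the table, and each of its frequencies $h$, store
$$b_A(W,h)=\frac1{|W|}\sum_{y\in W}U_A(y)\,\overline{\chi_h(y)} .$$
For other windows these numbers are zero. One table entry contributes to at most $\Gamma(17r\beta)^r$ sums, so preprocessing all the tables costs $\Lambda S$.

Given a profile, view each player as choosing one of the neighbors of $A$ or the value $0$. Compute the sketches of all prefixes and suffixes of the list of players. One further merge for each player $i$ gives the sketch of the crowd of her opponents, with count vector $Y_{-i}$. This takes $O(n)$ merges in all.

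Let $c$ be the contribution of a player who chooses $A$ to the counts on the neighbors of $A$. Let $f$ be the distribution of $c+Y_{-i}$, and let $W$ be its window. Return the real part of
$$\sum_h\chi_h(c)\,E[\chi_h(Y_{-i})]\,b_A(W,h)=\sum_yU_A(y)f^W(y).$$
By Lemma 5(a), the error including rounding is at most $4r(n+1)^r\delta\le\varepsilon$. The cost is $\Lambda n$ for each action. ∎

An arbitrary profile can first be rounded as in Section 3.3, at an additional error of at most $\varepsilon/4$. For bounded $r$, approximate best responses and regrets of all players therefore cost $n|\mathcal A|\,\mathrm{polylog}(S/\varepsilon)$ per profile, once the profile has been read.

## 5 Comparison and Optimality

The table lists operation counts for a last-wave driver in Example 1, with three waves and a fixed number $k\ge2$ of lanes. Entries of the input have $O(\log m)$ bits, and factors polylogarithmic in $m/\varepsilon$ are omitted. The second and third rows are what results from applying the cited techniques to each state separately inside the algorithm of [7].

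| Method | Operations |
|---|---|
| Interface algorithm [7] | $m^{2k-1}$ |
| With fast convolution, as in [13] | $m^{2k-2}$ |
| With sparse Fourier inversion [3; 4] | $m^k+m^{3(k-1)/2}$ |
| Simulation (randomized) | $m/\varepsilon^2$ |
| Corollary 10 | $m^k$ |

Simulation is preferable at coarse accuracy. At high accuracy no method can improve on the exponent in the last row.

**Theorem 12:** *Fix $k\ge2$. Let $m=2k^2b^2$ for a sufficiently large integer $b$, and let $\varepsilon\le m^{-2k-2}$. Consider the tollbooth game with three waves in which a driver's utility is minus the count of her lane divided by $3m$. Suppose an algorithm estimates a given last-wave driver's expected utility to within $\varepsilon$, with probability at least $2/3$, for every profile with $O(\log m)$-bit entries. Then on some such profile it reads $\Omega(m^k)$ entries in expectation.*

**Proof.** Suppose $m$ drivers independently use a distribution $p$ with positive entries. By [2, Theorem 11.1.4], each count vector $y$ with sum $m$ has probability at least $(m+1)^{-k}\exp(-m\,\mathrm{KL}(y/m\,\|\,p))$, where the divergence uses natural logarithms. Since $\ln x\le x-1$, this is at least
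$$(m+1)^{-k}\exp\Big(-\sum_a\frac{(y_a-mp_a)^2}{mp_a}\Big). \tag{5}$$

Let $\mu\in\mathbb Z^k$ have all entries equal to $2kb^2$. For $z\in\{0,\dots,b-1\}^{k-1}$, put $\bar z=(z_1,\dots,z_{k-1},-\sum_az_a)$. Then $\|\bar z\|_2^2\le k^2b^2$.

Let the first wave choose uniformly. On seeing the counts $\mu+\bar z$, let every driver of the second wave use the distribution $(\mu+(b-1)\bar z)/m$. On seeing any other counts, let her choose uniformly. All these distributions have $mp_a\ge kb^2$ for every $a$. By (5), in either wave each deviation $\bar z$ from the mean has probability at least $(e(m+1))^{-k}$.

After two waves, each vector $2\mu+b\bar z+\bar z'$ therefore has probability at least $\eta=(e(m+1))^{-2k}$. These $b^{2(k-1)}$ vectors are distinct.

In the third wave, let the given driver always take lane 1 and all the others lane 2. Call the resulting profile $\sigma_0$. Now pick another third-wave driver and one of the vectors above, and change that single row so that she takes lane 1. The given driver's expected utility falls by at least $\eta/(3m)$, which exceeds $2\varepsilon$ for large $m$.

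The acceptable outputs for the two profiles are disjoint, and the two runs agree until the changed row is read. So on $\sigma_0$ the algorithm reads that row with probability at least $1/3$. There are $(m-1)b^{2(k-1)}=\Omega(m^k)$ such rows. ∎

## 6 Conclusions

The count distributions that arise in a TAGG can all be expanded in one fixed family of windows, which lets all states of a time step share their work. When interfaces, domains and chance treewidth are bounded, a payoff term can therefore be evaluated to high precision in time nearly linear in the input size plus the weighted number of reachable count vectors. The bound implies the polynomial-time theorem of [7], and its exponent is optimal for three-wave tollbooth games.

Two questions remain open. Exact answers need polynomially many bits, and at that precision our method gives no speedup; we do not know whether the exponent of [7] can be lowered there for arbitrary profiles. Also, Theorem 12 shows that the term $S$ in our bound is necessary, but it does not show that the term $N$ is necessary when the strategy tables are much smaller than the state space.
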